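\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\bb}{\beta}
\newcommand{\tb}{\tilde\beta}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\scal}[2]{\left\langle #1,\,#2\right\rangle}

\title{\sffamily Stability of the Implicit Bias:\\ A Dichotomy for Time-Warped Mirror Flows}
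\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow on balanced linear networks and on weight-normalized models is a time-warped mirror flow with a radial mirror function. When suitably initialized, it selects a minimizer of any convex loss that has one. We ask how this minimizer depends on the initialization, and we find only two possible behaviors. For three families of radial mirror functions, the dependence is nonexpansive for every convex loss, in a Euclidean, spherical or hyperbolic distance. For every other smooth radial mirror function, the worst-case sensitivity is doubly exponential in the dimension: initializations at distance $\varepsilon$ can lead to minimizers a fixed distance apart, and the least dimension in which this happens is of order $\log\log(1/\varepsilon)$. Linear networks of every depth at least two are in the second class, and so is standard weight normalization. We determine all weight normalization schemes in the first class. We also show that an arbitrary smooth mirror function admits a locally nonexpanding metric exactly when its graph lies in a quadric.
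\end{abstract}

\section{Introduction}

Fitting a linear predictor $x\mapsto\scal{\bb}{x}$ to data usually means minimizing a convex function $\cL$ on $\RR^p$. Many models do not update $\bb$ directly. They write $\bb=q(\theta)$ and apply a gradient method to $\cL\circ q$. If $\cS:=\operatorname{argmin}\cL$ has more than one element, the map $q$ and the initialization decide which one is returned. This choice is the implicit bias of the method.

For several important maps $q$, gradient flow in $\theta$ induces the generalized, or time-warped, mirror flow
\begin{equation}\tag{GMF}\label{GMF}
\nabla^2F(\bb(t))\,\dot\bb(t)=-G(\bb(t))\nabla\cL(\bb(t)),\qquad \bb(0)=\bb_0,
\end{equation}
where $F(\bb)=f(\|\bb\|)$ may be singular at the origin and $G$ is a positive scalar. Vega, Molinari, Rosasco and Villa \cite{VMRV} prove that $\bb(t)$ converges to some $\bb_\infty\in\cS$ for general convex losses, provided that $\cL(\bb_0)<\cL(0)$ and a coercivity condition holds. For losses such as least squares, $\bb_\infty$ is the Bregman projection of $\bb_0$ onto an affine space. For other losses, their description of $\bb_\infty$ contains an integral along the trajectory, and it does not show how $\bb_\infty$ varies with $\bb_0$.

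For plain gradient flow there is no formula either, but the map $\bb_0\mapsto\bb_\infty$ is nonexpansive for every convex loss \cite{Brezis}. A small error in the initialization therefore has a small effect on the model that is learned. This suggests two questions.
\begin{itemize}
\item After a reparameterization, is $\bb_\infty$ still a stable function of $\bb_0$, uniformly over convex losses and over the dimension?
\item If the answer depends on the reparameterization, which ones are stable, and how unstable are the others?
\end{itemize}

\begin{example}[Fully connected linear network of depth 2]\label{ex}
Let $q(W,w)=Ww$ and $W_0^\top W_0=w_0w_0^\top$. Then $\bb=Ww$ solves \eqref{GMF} with $F(\bb)=\frac23\|\bb\|^{3/2}$ and $G(\bb)=\|\bb\|^{1/2}$, see \cite{Azulay,VMRV}. Away from the origin, $F$ is analytic and $\nabla^2F$ has condition number $2$. Nevertheless, we show that there is $\delta>0$ with the following property. For all large $p$, some smooth convex loss has two trajectories that stay near a unit vector and satisfy
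\[
\|\bb_0-\tb_0\|\le\exp(-1.01^{\,p}),\qquad \|\bb_\infty-\tb_\infty\|\ge\delta .
\]
\end{example}

Both questions are settled by one function of the norm,
\begin{equation}\label{kappa}
\kappa(s):=\frac{f'(s)-sf''(s)}{s^3f''(s)} .
\end{equation}
We prove the following.
\begin{itemize}
\item If $\kappa$ is constant, then $\bb_0\mapsto\bb_\infty$ is nonexpansive, for all convex losses, in a distance of constant curvature $\kappa$. If $\kappa$ is not constant, the behavior of Example \ref{ex} occurs. An upper bound shows that doubly exponential growth in $p$ is the correct order.
\item Without any symmetry assumption on $F$, all the limit maps are locally nonexpansive in a common Riemannian metric if and only if the graph of $F$ lies in a quadric. The metric is $\nabla^2F/G$ for a specific time warping $G$.
\item Balanced linear networks are unstable at every depth $N\ge2$. Weight normalization $\bb=h(\alpha)w/\|w\|$ with $\|w_0\|=\gamma_0$ is stable exactly when $1/h$ is a linear combination of $e^{\alpha/\gamma_0}$ and $e^{-\alpha/\gamma_0}$.
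\end{itemize}

Section \ref{sec:main} states the general results. Sections \ref{sec:net} and \ref{sec:wn} apply them to linear networks and to weight normalization, and Section \ref{sec:end} lists what remains open. Notation and proofs are in the appendices.

\subsection{Related work}

\noindent\textbf{Reparameterizations and mirror flows.}
The correspondence between the two is developed in \cite{Amid,Li}. Time warping was used in \cite{Azulay} to compute the implicit bias of fully connected networks. The bias of weight normalization \cite{Salimans} for least squares is found in \cite{Wu}. We take the framework and the examples from \cite{VMRV}. The explicit descriptions of the limit in these works concern linear constraints, and for radial $F$ stability is then elementary (Remark \ref{rem:affine}).

\medskip\noindent\textbf{Sensitivity to the initialization.}
Gradient descent with small steps is stable on smooth convex losses \cite{Hardt}, accelerated methods need not be \cite{Attia}, and one step of mirror descent can expand distances \cite{Asi}. The closest work is that of Vansover-Hager, Schliserman, Schlisselberg and Koren \cite{VSSK}. Given $\varepsilon$, a step size $\eta$ and a horizon $T$, they construct a well-conditioned mirror function and a loss in $\RR^3$ for which $T$ steps amplify $\varepsilon$ to order $\min\{\log^{-3}(1/\varepsilon),\varepsilon e^{c\eta T}\}$. They also prove instability for the entropy at points with a small coordinate, where it is badly conditioned.

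In our lower bound the mirror function is given in advance, and it can be any smooth radial one outside three families. The trajectories stay where it is well conditioned, the step size is zero, and the final separation does not shrink with $\varepsilon$. For the limit point, our positive results also show that the dividing line is not the one between quadratic and nonquadratic mirror functions.

\medskip\noindent\textbf{Trajectories of convex functions.}
Manselli and Pucci \cite{MP} bounded the length of Euclidean descent curves by $e^{O(p\log p)}$ times their diameter, using the mean width. See \cite{GBR} for further bounds and \cite{DDDR} for manifolds. We also recall exponential upper and lower bounds reported by S.~Bubeck, from unpublished work with O.~Angel, T.~Merch\'an Rodr\'iguez and F.~Nazarov, which we have not been able to consult. We prove the length estimates that we need, and claim no novelty for exponential length itself. Building a convex function from curves or from nested convex sets is a known technique \cite{DCL,BP}. Comparing trajectories at equal loss values follows the theory of Moreau's sweeping process \cite{Moreau}.

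\medskip\noindent\textbf{Conformal and affine geometry.}
Rescaled Bregman divergences, which we use as Lyapunov functions, are studied in \cite{Nock}. Metrics whose geodesics are straight lines have constant curvature by Beltrami's theorem, and the characterization of quadrics by their cubic form is classical \cite{NS}. Theorem \ref{T:quadric} reduces a stability question to the latter fact, of which we include a short proof.

\section{Stability of the selected minimizer}\label{sec:main}

Fix $0<r_1<r_2$ and consider the shell $\cA:=\{\bb\in\RR^p: r_1\le\|\bb\|\le r_2\}$. The profile $f$ and the radii are kept fixed, while the dimension and the loss vary.

\begin{assumption}\label{Ass}\leavevmode
\begin{enumerate}[label=A\arabic*]
\item\label{A1} The loss $\cL\colon\RR^p\to\RR$ is convex and has a locally Lipschitz gradient.
\item\label{A2} $F(\bb)=f(\|\bb\|)$, where $f$ is $C^\infty$ with $f'>0$ and $f''>0$ on a neighborhood of $[r_1,r_2]$. The function $G$ is positive and locally Lipschitz on a neighborhood of $\cA$.
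\end{enumerate}
\end{assumption}

By a \emph{trajectory} we mean a solution of \eqref{GMF} on $[0,+\infty)$ with values in $\cA$.

\begin{remark}
Under the hypotheses of \cite[Section 2]{VMRV}, every solution stays in some shell. In Example \ref{ex}, one can take $r_1=(\cL(0)-\cL(\bb_0))/(2\|\nabla\cL(0)\|)$, and $r_2$ depends only on the norms of $\bb_0$ and of a minimizer. Fixing the shell excludes any instability caused by passing near the singular point.
\end{remark}

Set $\lambda(s):=f'(s)/s$. Then
\[
\nabla F(\bb)=\lambda(\|\bb\|)\bb,\qquad
[\nabla^2F(\bb)]^{-1}=\frac{1}{\lambda(\|\bb\|)}\left(\Id+\kappa(\|\bb\|)\bb\bb^\top\right).
\]
Hence, for a given loss, the orbits of \eqref{GMF} depend on $F$ and $G$ only through $\kappa$.

\subsection{A general upper bound}

Our first result shows that two trajectories can separate by a large factor only if their norms oscillate.

\begin{theorem}\label{T:upper}
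Let Assumption \ref{Ass} hold. There are constants $C_1,C_2$, depending only on $f,r_1,r_2$, such that every trajectory has length at most $C_1^p$ and converges to a point of $\cS$. Moreover, any two trajectories of the same loss satisfy
\[
\|\bb_\infty-\tb_\infty\|
\le C_1\exp\left(C_1\int_0^{+\infty}\Big|\frac{d}{dt}\|\bb(t)\|\Big|\,dt\right)\|\bb_0-\tb_0\|
\le \exp(C_2^p)\,\|\bb_0-\tb_0\| .
\]
\end{theorem}

\noindent See Appendix \ref{P:upper} for the proof.

\begin{remark}\label{rem:affine}
Suppose that $\cL=\ell\circ X$ and $\cS=\{\bb:X\bb=y\}$. The projection of $\nabla F(\bb(t))$ onto $\ker X$ is then constant, so
\[
\scal{\nabla F(\bb_\infty)-\nabla F(\tb_\infty)}{\bb_\infty-\tb_\infty}
=\scal{\nabla F(\bb_0)-\nabla F(\tb_0)}{\bb_\infty-\tb_\infty}.
\]
By Lemma \ref{L:basic}, the limit map has a Lipschitz constant independent of $p$. Such losses cannot detect the dichotomy below.
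\end{remark}

\subsection{Stable and unstable geometries}

Solving \eqref{kappa} shows that $\kappa$ is constant exactly when $f'(s)$ is a positive multiple of $s/\sqrt{1+\kappa s^2}$. Up to scalings and additive constants, this leaves
\[
F(\bb)=\tfrac12\|\bb\|^2,\qquad F(\bb)=\sqrt{1+\|\bb\|^2},\qquad F(\bb)=-\sqrt{1-\|\bb\|^2}.
\]
Let $d_0$ be the Euclidean distance. For a constant $\kappa\neq0$, define $d_\kappa$ by
\begin{equation}\label{dk}
\cos\big(\sqrt\kappa\,d_\kappa(x,y)\big)=\frac{1+\kappa\scal{x}{y}}{\sqrt{(1+\kappa\|x\|^2)(1+\kappa\|y\|^2)}},
\end{equation}
with $\cosh(\sqrt{-\kappa}\,d_\kappa)$ on the left when $\kappa<0$. For $\kappa>0$ this is the spherical distance in gnomonic coordinates. For $\kappa<0$ it is the hyperbolic distance in the Klein model.

\begin{theorem}\label{T:stable}
Let Assumption \ref{Ass} hold, with $\kappa$ constant on $[r_1,r_2]$. Then any two trajectories of the same loss satisfy
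\[
d_\kappa(\bb_\infty,\tb_\infty)\le d_\kappa(\bb_0,\tb_0)
\qquad\text{and}\qquad
\|\bb_\infty-\tb_\infty\|\le C\|\bb_0-\tb_0\|,
\]
where $C$ depends only on $f,r_1,r_2$.
\end{theorem}

\noindent This is also proved in Appendix \ref{P:upper}. Our main result is that, in all remaining cases, no modulus of continuity is valid in every dimension.

\begin{theorem}\label{T:unstable}
Let \ref{A2} hold, and let $r_0\in(r_1,r_2)$ satisfy $\kappa'(r_0)\ne0$. Let $\cB\subset\cA$ be an open ball with center $r_0e_1$ and any fixed radius. There are $\delta>0$ and $p_0$, depending only on $f$, $r_0$ and the radius, with the following property. For every $p\ge p_0$ there is a loss of the form
\begin{equation}\label{hinge}
\cL(\bb)=\sum_{i=1}^{M}\max\{0,\,y_i-\scal{\bb}{x_i}\}^2
\end{equation}
with two trajectories contained in $\cB$, such that $\cL(\bb_0)<\cL(0)$, $\cL(\tb_0)<\cL(0)$ and
\[
\|\bb_0-\tb_0\|\le\exp(-1.01^{\,p}),\qquad \|\bb_\infty-\tb_\infty\|\ge\delta .
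\]
\end{theorem}

\noindent The proof occupies Appendix \ref{P:unstable}. The function \eqref{hinge} is the least squares loss of a finite system of linear inequalities. Multiplying it by a positive constant changes only the speed of the flow, so its gradient can be taken to be $1$-Lipschitz.

\begin{corollary}\label{C:dim}
Let \ref{A2} hold, with $\kappa$ not constant on $[r_1,r_2]$, and fix a sufficiently small $\delta>0$. Let $p(\varepsilon)$ be the least dimension in which some loss satisfying \ref{A1} has two trajectories with $\|\bb_0-\tb_0\|\le\varepsilon$ and $\|\bb_\infty-\tb_\infty\|\ge\delta$. Then
\[
p(\varepsilon)=\Theta\big(\log\log(1/\varepsilon)\big)\qquad\text{as }\varepsilon\to0 .
\]
\end{corollary}
\begin{proof}
Theorem \ref{T:upper} gives $C_2^{\,p(\varepsilon)}\ge\log(\delta/\varepsilon)$. By Theorem \ref{T:unstable}, any $p\ge p_0$ with $1.01^p\ge\log(1/\varepsilon)$ is large enough.
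\end{proof}

\begin{remark}[The mechanism]
Consider two trajectories at equal loss values. Write $u_i$, $i=0,1$, for their images under $\nabla F$, set $R_i=\|u_i\|^2/2$, and let $\phi_i$ be the corresponding values of $1/\lambda$. Convexity of the common sublevel set gives
\[
d\scal{u_0}{u_1}\ \ge\ \frac{\phi_0}{\phi_1}\,dR_0+\frac{\phi_1}{\phi_0}\,dR_1 .
\]
The form on the right is closed exactly when $\kappa$ is constant, and its primitive then gives a monotone quantity. Otherwise, a loop in the plane of the two norms can lower $\scal{u_0}{u_1}$, which pushes the trajectories apart. The proof of Theorem \ref{T:unstable} shows that a single convex loss can drive such loops along a path of exponential total length.
\end{remark}

\subsection{General mirror functions}

We now drop radial symmetry. Let $\Omega\subset\RR^p$ be open and convex, with $p\ge2$, and let $F\in C^\infty(\Omega)$ have a positive definite Hessian. Call a smooth Riemannian metric $g$ on $\Omega$ \emph{locally nonexpanding} if every point has a neighborhood $V$ such that
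\[
d_g(\bb_\infty,\tb_\infty)\le d_g(\bb_0,\tb_0)
\]
for every loss satisfying \ref{A1} and any two solutions of \eqref{GMF} that stay in $V$ and converge in $V$. This property does not depend on the time warping.

\begin{theorem}\label{T:quadric}
A locally nonexpanding metric exists if and only if the graph of $F$ lies in a quadric. The latter means that there are a constant $\mu$ and an affine function $P$, not both zero, such that $\frac\mu2F^2+PF$ is a polynomial of degree at most two. In this case one can take $g=\nabla^2F/G$ with $G=|\mu F+P|$.
\end{theorem}

\noindent See Appendix \ref{P:quadric} for the proof. With this choice of $G$, the system \eqref{GMF} is the gradient flow of $\cL$ in the metric $g$. So the time warping, although it does not move the limit, identifies the distance in which the limit is stable.

\section{Application to fully connected linear networks}\label{sec:net}

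Let $\bb=W_1\cdots W_N$, where $W_1$ has $p$ rows and $W_N$ has one column. If the initialization is balanced, meaning that $W_i^\top W_i=W_{i+1}W_{i+1}^\top$ for all $i<N$, then gradient flow on the factors gives
\[
\dot\bb=-\|\bb\|^{2-2/N}\left(\Id+(N-1)\frac{\bb\bb^\top}{\|\bb\|^2}\right)\nabla\cL(\bb),
\]
see \cite[Theorem 1 and Claim 2]{ACH}. This is \eqref{GMF} with $f(s)=\frac{N}{N+1}s^{1+1/N}$ and $G(\bb)=\|\bb\|^{1-1/N}$.

\begin{corollary}
For every $N\ge2$ there are $C,\delta>0$ such that the following holds for all large $p$ and all hidden widths. There are a loss \eqref{hinge} and two balanced initializations at Frobenius distance at most $C\exp(-1.01^p)$, whose predictors stay in $\{\frac12\le\|\bb\|\le2\}$ and converge to minimizers at distance at least $\delta$.
\end{corollary}
\begin{proof}
Here $\kappa(s)=(N-1)/s^2$, so Theorem \ref{T:unstable} applies with $r_0=1$. Fix a unit vector $a_i$ in the $i$-th hidden layer and let $a_N=1$. The matrices $W_1=\|\bb\|^{1/N-1}\bb a_1^\top$ and $W_i=\|\bb\|^{1/N}a_{i-1}a_i^\top$, $i\ge2$, form a balanced factorization of $\bb$. On the shell they are Lipschitz functions of $\bb$, uniformly in $p$ and in the widths.
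\end{proof}

\section{Application to weight normalization}\label{sec:wn}

Let $\bb=h(\alpha)w/\|w\|$, where $h$ is smooth and positive, with $h'\neq0$, near a nondegenerate compact interval $J$. Set $[r_1,r_2]=h(J)$. Gradient flow on $(\alpha,w)$ conserves $\|w\|=\gamma_0$, and we compare initializations with the same $\gamma_0$. By \cite[Section 4]{VMRV}, the predictor solves \eqref{GMF} as long as $\alpha\in J$, with
\begin{equation}\label{compat}
\gamma_0^2\,h'(\alpha)^2f''(h(\alpha))=h(\alpha)f'(h(\alpha)),\qquad G(\bb)=\frac{\|\bb\|f'(\|\bb\|)}{\gamma_0^2}.
\end{equation}
The first relation is a linear differential equation for $f'$, and its positive solutions satisfy \ref{A2}.

\begin{corollary}
If, for some constants $A$ and $B$,
\begin{equation}\label{stableh}
h(\alpha)=\frac{1}{Ae^{\alpha/\gamma_0}+Be^{-\alpha/\gamma_0}}\qquad\text{on }J,
\end{equation}
then Theorem \ref{T:stable} applies with $\kappa=-4AB$. For every other $h$, Theorem \ref{T:unstable} applies at some $r_0$, and so does Corollary \ref{C:dim}.
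\end{corollary}
\begin{proof}
Let $H=1/h$. From \eqref{kappa} and \eqref{compat},
\[
\kappa\circ h=\frac{\gamma_0^2(h')^2-h^2}{h^4}=\gamma_0^2(H')^2-H^2 .
\]
The derivative of this function is $2H'(\gamma_0^2H''-H)$, and $H'\ne0$. So $\kappa$ is constant if and only if $\gamma_0^2H''=H$, which is \eqref{stableh}.
\end{proof}

\paragraph{Polynomial weight normalization.} For $h(\alpha)=\alpha^L$ we get $\kappa(s)=L^2\gamma_0^2s^{-2-2/L}-s^{-2}$. All these schemes are unstable, including the standard one, $L=1$.

\paragraph{Exponential weight normalization.} For $h(\alpha)=e^{\alpha/\tau}$ with $\tau>0$ we get $\kappa(s)=(\gamma_0^2/\tau^2-1)s^{-2}$. The scheme is stable only for $\tau=\gamma_0$, when its orbits are those of plain gradient flow.

\paragraph{Two stable non-Euclidean schemes.} On $\alpha>0$, the choice $h(\alpha)=1/\sinh(\alpha/\gamma_0)$ gives $F(\bb)=\sqrt{1+\|\bb\|^2}$ and is nonexpansive in the spherical distance. The choice $h(\alpha)=1/\cosh(\alpha/\gamma_0)$ gives $F(\bb)=-\sqrt{1-\|\bb\|^2}$ and is nonexpansive in the hyperbolic distance.

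\paragraph{Normalized networks.} The weight-normalized network of \cite[Section 5.3]{VMRV} induces the same dynamics with $\gamma_0=1$, so the classification applies to it unchanged.

\section{Conclusion and future work}\label{sec:end}

Radial mirror flows have similar convergence guarantees, and all of them are stable on least squares. On general convex losses, the minimizer they select is either a nonexpansive function of the initialization or, in the worst case, a doubly exponentially sensitive one.

The lower bound is a worst-case statement. Its losses contain weights of very different sizes, $\delta$ is small, $p_0$ is large, and we do not estimate the time needed for the separation to appear. It would be useful to know the sensitivity at a finite time, and for random data. We also leave open the best base of the double exponential, and the corresponding question for unbalanced networks.

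\appendix
\section{Preliminaries}

The closed unit ball is $\BB$, and $\hat x=x/\|x\|$. The Bregman divergence is
\[
D_F(y,x)=F(y)-F(x)-\scal{\nabla F(x)}{y-x},
\]
and $D_f$ is its one-dimensional analogue. The letters $c$ and $C$ stand for positive constants that may change from line to line. They never depend on $p$, $\cL$ or $G$.

We use two standard facts. First, let $K$ be a closed convex cone and $K^*=\{v:\scal{v}{k}\ge0\ \text{for all }k\in K\}$. By Moreau's decomposition, every vector is a difference $v_1-v_2$ of orthogonal vectors $v_1\in K$ and $v_2\in K^*$. Second, every convex body $Q\subset\RR^p$ satisfies $\vol(Q-Q)\le4^p\vol(Q)$, see \cite{RS}.

\begin{lemma}\label{L:basic}
Under \ref{A2}, for all $x,y\in\cA$ we have $c\Id\preceq\nabla^2F(x)\preceq C\Id$ and
\begin{gather*}
c\|x-y\|^2\le D_F(y,x)\le C\|x-y\|^2,\\
\|\nabla F(y)-\nabla F(x)-\nabla^2F(x)(y-x)\|\le C\|x-y\|^2 .
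\end{gather*}
\end{lemma}
\begin{proof}
The eigenvalues of $\nabla^2F(x)$ are $f''(\|x\|)$ and $\lambda(\|x\|)$. A direct computation gives
\begin{equation}\label{polar}
D_F(y,x)=D_f(\|y\|,\|x\|)+\tfrac12f'(\|x\|)\|y\|\,\|\hat x-\hat y\|^2 .
\end{equation}
This is comparable, term by term, with $\|x-y\|^2=(\|x\|-\|y\|)^2+\|x\|\|y\|\,\|\hat x-\hat y\|^2$. Finally, near $\cA$ we have $\nabla F(\bb)=\psi(\|\bb\|^2)\bb$ for a fixed smooth function $\psi$ of compact support. The second derivative of this map is bounded on $\RR^p$, uniformly in $p$, which gives the last estimate.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorems \ref{T:upper} and \ref{T:stable}}\label{P:upper}

We begin with the length, adapting the mean width method of \cite{MP}.

\begin{lemma}\label{L:length}
Every trajectory has length at most $C^p$ and converges to a point of $\cS$.
\end{lemma}
\begin{proof}
The loss is non-increasing along a trajectory. Hence, by convexity, for $t\le s$,
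\[
\frac{d}{dt}D_F(\bb(s),\bb(t))=G(\bb(t))\scal{\nabla\cL(\bb(t))}{\bb(s)-\bb(t)}\le0 .
\]
If the trajectory visits $x,y,z$ in this order, it follows that
\[
\scal{\nabla F(y)-\nabla F(x)}{z-x}=D_F(z,x)-D_F(z,y)+D_F(x,y)\ge c\|y-x\|^2 .
\]
By Lemma \ref{L:basic}, there is then $d>0$, independent of $p$, such that
\begin{equation}\label{acute}
\scal{\nabla^2F(x)(y-x)}{z-x}\ge0\qquad\text{whenever }\|z-x\|\le d .
\end{equation}

Cover $\cA$ by $C^p$ closed balls of diameter $d$. Fix one of them and a time $T$, and let $I$ be the compact set of $t\le T$ for which $\bb(t)$ is in this ball. For $t\in I$ define the cone
\[
N_t=\{\omega\in\RR^p:\ \scal{\omega}{\bb(s)-\bb(t)}\ge0\ \text{ for all }s\in I,\ s\ge t\}.
\]
Let $H=\nabla^2F(\bb(t))$, and let $K$ be the closed convex cone generated by the vectors $H^{1/2}(\bb(s)-\bb(t))$ with $s\in I$, $s\ge t$. Then $N_t=H^{1/2}K^*$, and $K\subset K^*$ by \eqref{acute}. Moreau's decomposition gives $\BB\subset(K^*\cap\BB)-(K^*\cap\BB)$, so $\vol(K^*\cap\BB)\ge4^{-p}\vol(\BB)$. Let $\omega$ be uniformly distributed in $\BB$. The bounds on $H$ now give $\mathbb P(\omega\in N_t)\ge m:=c^p$.

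For a unit vector $v$ and $a>0$ we have $\mathbb P(|\scal{\omega}{v}|\le a)\le pa$, because $\BB$ contains the double cone over its equatorial section. Taking $a=m/(2p)$ yields
\begin{equation}\label{avg}
\mathbb E\big[\mathbf 1_{N_t}(\omega)\,|\langle\omega,\dot\bb(t)\rangle|\big]\ge\frac{m^2}{4p}\|\dot\bb(t)\| .
\end{equation}
For fixed $\omega$, the function $\scal{\omega}{\bb(\cdot)}$ is non-decreasing on the compact set $I_\omega=\{t\in I:\omega\in N_t\}$. Its affine interpolation across the gaps of $I_\omega$ is Lipschitz and non-decreasing, and has the same derivative almost everywhere on $I_\omega$. Thus $\int_{I_\omega}|\langle\omega,\dot\bb\rangle|\,dt\le2r_2$. Integrating \eqref{avg} over $I$ gives $\int_I\|\dot\bb\|\,dt\le8pr_2/m^2$.

Summing over the balls and letting $T\to+\infty$ proves the length bound. The trajectory therefore converges. Its limit is an equilibrium of \eqref{GMF} in $\cA$, hence a minimizer.
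\end{proof}

We compare trajectories at equal loss values. Let $\cL^*=\min\cL$. For $l>\cL^*$, let $\bb[l]$ be the first point of the trajectory in $\{\cL\le l\}$, and set $\bb[\cL^*]=\bb_\infty$. Since $\frac{d}{dt}\cL(\bb(t))<0$ outside $\cS$, the map $l\mapsto\bb[l]$ is locally Lipschitz for $l>\cL^*$. It is also continuous at $\cL^*$ and of finite length, so it is absolutely continuous.

Let $l(t)$ be strictly decreasing and piecewise affine, and let $x(t)=\bb[l(t)]$. For almost every $t$, either $\dot x(t)=0$, or $\cL(x(t))=l(t)$ and $\nabla^2F(x)\dot x$ is a positive multiple of $-\nabla\cL(x)$. In both cases
\begin{equation}\label{level}
\scal{\nabla^2F(x(t))\dot x(t)}{z-x(t)}\ge0\qquad\text{for all $z$ with }\cL(z)\le l(t).
\end{equation}

Our Lyapunov function is $E(x,y):=\lambda(\|y\|)D_F(y,x)$, which is comparable with $\|x-y\|^2$ on $\cA$.

\begin{lemma}\label{L:compare}
Let $x,y\colon[0,T]\to\cA$ be absolutely continuous and let $\varepsilon\ge0$. Suppose that, almost everywhere,
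\[
\scal{\nabla^2F(x)\dot x}{y-x}\ge-\varepsilon\|\dot x\|,\qquad
\scal{\nabla^2F(y)\dot y}{x-y}\ge-\varepsilon\|\dot y\| .
\]
Then
\[
\|x(T)-y(T)\|^2\le C\left(\|x(0)-y(0)\|^2+\varepsilon\int_0^T(\|\dot x\|+\|\dot y\|)\,dt\right)
\exp\left(C\int_0^T\Big|\frac{d}{dt}\|y\|\Big|\,dt\right).
\]
If $\varepsilon=0$ and $E$ is symmetric, then $E(x(t),y(t))$ is non-increasing.
\end{lemma}
\begin{proof}
By \eqref{polar}, the angular part of $E(x,y)$ is $\frac12f'(\|x\|)f'(\|y\|)\|\hat x-\hat y\|^2$, which is symmetric. Hence $E(x,y)=E(y,x)+A(\|x\|,\|y\|)$, where
\[
A(r,s)=\lambda(s)D_f(s,r)-\lambda(r)D_f(r,s).
\]
Both terms of $A$ equal $\frac12\lambda(r)f''(r)(s-r)^2+O(|s-r|^3)$. As $A$ is smooth, Taylor's formula gives $|\partial_sA(r,s)|\le C(s-r)^2$. We differentiate $E(x,y)$ directly in $x$, and through the identity above in $y$. This gives
\[
\frac{d}{dt}E(x,y)=-\lambda(\|y\|)\scal{\nabla^2F(x)\dot x}{y-x}-\lambda(\|x\|)\scal{\nabla^2F(y)\dot y}{x-y}+\partial_sA\,\frac{d}{dt}\|y\| .
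\]
The right-hand side is at most $C\varepsilon(\|\dot x\|+\|\dot y\|)+CE(x,y)\,|\frac{d}{dt}\|y\||$, and Gr\"onwall's lemma gives the estimate. If $E$ is symmetric, then $A=0$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:upper}]
Let $l(t)$ decrease affinely from a value above both initial losses to $\cL^*$. By \eqref{level}, the curves $x=\tb[l(\cdot)]$ and $y=\bb[l(\cdot)]$ satisfy the hypotheses of Lemma \ref{L:compare} with $\varepsilon=0$. This proves the first inequality. The other statements follow from Lemma \ref{L:length}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:stable}]
Multiplying $F$ by a positive constant changes only the speed, so we may assume that $f'(s)=s/\sqrt{1+\kappa s^2}$. If $\kappa=0$, then $E(x,y)=\frac12\|x-y\|^2$. Otherwise $f(s)=\kappa^{-1}\sqrt{1+\kappa s^2}$ up to a constant, and
\[
E(x,y)=\frac1\kappa\left(1-\frac{1+\kappa\scal{x}{y}}{\sqrt{(1+\kappa\|x\|^2)(1+\kappa\|y\|^2)}}\right).
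\]
By \eqref{dk}, $E$ is a strictly increasing function of $d_\kappa$, and in particular it is symmetric. Lemma \ref{L:compare}, applied to the same two curves, proves both inequalities.
\end{proof}

\subsection{Proof of Theorem \ref{T:unstable}}\label{P:unstable}

We first reduce the theorem to the construction of two curves, with no loss function involved.

\begin{definition}
Two Lipschitz curves $\xi_0,\xi_1\colon[0,T]\to\cB$, with $u_i=\nabla F(\xi_i)$, form an \emph{admissible pair} if, for almost every $t$,
\begin{equation}\label{adm}
\scal{\dot u_i(t)}{\xi_j(s)-\xi_i(t)}\ge0\qquad\text{for all $s\ge t$ and }i,j\in\{0,1\}.
\end{equation}
\end{definition}

\begin{lemma}\label{L:realize}
Let $(\xi_0,\xi_1)$ be admissible and let $\delta>0$. There is a loss \eqref{hinge} such that, for $i=0,1$, we have $\cL(\xi_i(0))<\cL(0)$, and the solution of \eqref{GMF} from $\xi_i(0)$ stays in $\cB$ and has its limit within $\delta$ of $\xi_i(T)$.
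\end{lemma}
\begin{proof}
Let $Q(t)$ be the convex hull of $\xi_0([t,T])\cup\xi_1([t,T])$. Take $\varepsilon>0$ with $Q(0)+\varepsilon\BB\subset\cB$. Choose $0=t_0<\dots<t_m=T$ such that the sets $Q_k=Q(t_k)$ satisfy $Q_{k-1}\subset Q_k+\varepsilon\BB$.

For each $k$, choose a polytope between $Q_k$ and $Q_k+\frac\varepsilon2\BB$. Let $\psi_k$ be the sum of the squared violations of its defining inequalities. Then $\psi_k=0$ on $Q_k$. By convexity and compactness, $\psi_k$ has a positive infimum outside $Q_k+\varepsilon\BB$.

Set $M_m=1$ and $l_m=0$. For $k=m-1,\dots,0$, first choose $l_k>l_{k+1}$ with $\sum_{j>k}M_j\psi_j\le l_k$ on $Q_k$. Then choose $M_k>0$ with $M_k\psi_k>l_k$ outside $Q_k+\varepsilon\BB$. The loss $\cL=\sum_kM_k\psi_k$ has the form \eqref{hinge}. Since $\psi_j=0$ on $Q_k$ for $j\le k$,
\[
Q_k\subset\{\cL\le l_k\}\subset Q_k+\varepsilon\BB\qquad(0\le k\le m).
\]
In particular $\cL^*=0$, and $\{\cL\le l_0\}$ is a compact subset of $\cB$ containing both initial points. So the two solutions are global and stay in $\cB$, and $\cL(0)>l_0$.

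Let $l(t)$ be piecewise affine with $l(t_k)=l_k$. For $t\in[t_{k-1},t_k]$, both $Q(t)$ and $\{\cL\le l(t)\}$ lie between $Q_k$ and $Q_k+2\varepsilon\BB$. Their Hausdorff distance is thus at most $2\varepsilon$. Let $\bb$ be the solution from $\xi_i(0)$, and put $x=\xi_i$ and $y=\bb[l(\cdot)]$. By \eqref{adm} and \eqref{level}, Lemma \ref{L:compare} applies with $C\varepsilon$ in place of $\varepsilon$. We have $x(0)=y(0)$, and Lemma \ref{L:length} bounds the length of $y$ independently of $\varepsilon$. Hence $\|\xi_i(T)-\bb_\infty\|\to0$ as $\varepsilon\to0$.
\end{proof}

To leave room in \eqref{adm}, some coordinates of both curves will follow a long spherical curve. We use a screw line in the sense of \cite{vNS}, with lacunary frequencies.

\begin{lemma}\label{L:screw}
For each $n\ge1$ there are a smooth unit speed curve $\Gamma_n\colon\RR\to\RR^{2n+2}$ of constant norm at most $2/n$, an odd function $W_n$, and numbers
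\[
\frac{12^{-n/2}}{n}\le\eta_n\le\frac{2\cdot12^{-n/2}}{n},\qquad \Lambda_n=4^n\eta_n\ge\frac{(4/3)^{n/2}}{n},
\]
such that $\langle\dot\Gamma_n(t),\Gamma_n(s)\rangle=W_n(s-t)$ and
\[
W_n'\ge\tfrac12\ \text{ on }[-\eta_n,\eta_n],\qquad W_n\ge\tfrac1{20}\eta_n\ \text{ on }[\tfrac14\eta_n,\Lambda_n].
\]
\end{lemma}
\begin{proof}
The curve $Z(t)=(12^{-k/2}e^{\mathrm i4^kt})_{k=0}^n$ in $\mathbb C^{n+1}=\RR^{2n+2}$ has constant norm at most $2$. Its speed $V$ is constant, with $V^2=\sum_{k=0}^n(4/3)^k$, so $(4/3)^n\le V^2\le4(4/3)^n$. Moreover,
\[
\langle\dot Z(t),Z(s)\rangle=S(s-t),\qquad S(t):=\sum_{k=0}^n3^{-k}\sin(4^kt).
\]
For $|t|\le4^{-n}$ we have $S'(t)\ge V^2\cos1\ge V^2/2$.

Let $t\in[4^{-n},1]$, and let $k\le n$ be the largest index with $4^kt\le\pi$. Then $4^kt>\pi/4$, and the terms of index at most $k$ are non-negative. If $4^kt\le3\pi/4$, the term of index $k$ is at least $3^{-k}/\sqrt2$. Otherwise $k\ge1$, and the term of index $k-1$ is at least $3^{1-k}\sin(3\pi/16)>3^{-k}$. The terms of index above $k$ sum to at least $-3^{-k}/2$. In both cases $S(t)\ge3^{-n}/5$.

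Set $\Gamma_n(t)=Z(nt/V)/n$ and $\eta_n=4^{-n}V/n$. Then $W_n(t)=S(nt/V)/(nV)$, which gives the bound on $W_n'$. On $[\eta_n,\Lambda_n]$ we get $W_n\ge3^{-n}/(5nV)\ge\eta_n/20$. On $[\eta_n/4,\eta_n]$, the bound on $W_n'$ gives $W_n\ge\eta_n/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:unstable}]
We build an admissible pair in stages. Each stage uses its own block of coordinates and amplifies the separation left by the previous one. Constants may now depend on $r_0$, but not on the stage.

\medskip\noindent\textbf{Step 1: coordinates.}
Let $\rho=f'(r_0)$. During a stage, some coordinates of $\bb$ other than the first are \emph{frozen}, meaning that they are held at fixed values. Let $\nu$ be the sum of their squares. Let $U$ consist of the remaining coordinates of $\nabla F(\bb)$, and let $R=\|U\|^2/2$. With $r=\|\bb\|$,
\[
2R=\lambda(r)^2(r^2-\nu).
\]
For $\nu=0$ this reads $2R=f'(r)^2$. By the implicit function theorem, $r$ is a smooth function of $(\nu,R)$ near $(0,\rho^2/2)$. Write $\phi(R)=1/\lambda(r)$, omitting the dependence on $\nu$. We can thus prescribe small frozen coordinates and a vector $U$ near $\rho e_1$. The other coordinates of $\bb$ are then $\phi(R)U$.

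Let $k=\phi'/\phi^3=-\frac12\partial_R(\lambda^2)$. For $\nu=0$ we have $dR=f'f''\,dr$ and $\lambda'=(f''-\lambda)/r$, so
\[
k=\frac{\lambda-f''}{r^2f''}=\kappa(r).
\]
Since $\kappa'(r_0)\ne0$, there is a rectangle centered at $(0,\rho^2/2)$ on which $k'$ has constant sign and
\begin{equation}\label{unif}
|k'|\ge c,\qquad c\le\phi\le C,\qquad|\phi'|\le C .
\end{equation}

\medskip\noindent\textbf{Step 2: blocks and initial points.}
Let $n_0\ge4$ be a large power of two, independent of $p$. Let $n_1$ be the largest power of two not exceeding $p/6$, and assume that $n_1\ge n_0$. Besides the first coordinate, we use one block of coordinates
\[
(z,y,v)\in\RR\times\RR\times\RR^{2n+2}
\]
for each $n=n_1,n_1/2,\dots,n_0$. This takes at most $6n_1\le p$ coordinates, and the others are set to zero. There is one stage for each block, in this order. The frozen coordinates are the $y$-coordinates of the blocks already used.

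Initially, $u_0$ has first coordinate $\rho$ and equals $(0,1/n,\Gamma_n(0))$ in block $n$, for every $n$. The vector $u_1$ is the same, except that its $z$-coordinate in block $n_1$ is $\zeta_*:=\exp(-1.15^{n_1})$ and its first coordinate is $(\rho^2-\zeta_*^2)^{1/2}$.

Throughout the construction, block $n$ has size $O(1/n)$, and the first coordinate of $u_i$ is $\rho+O(1/n_0)$. For large $n_0$, the curves therefore stay in $\cB$ and \eqref{unif} applies.

\medskip\noindent\textbf{Step 3: one cycle.}
Fix a stage $n$, let its clock start at $0$, and drop the index $n$ from $\Gamma,W,\eta,\Lambda$. In $U_0$ and $U_1$, only the first coordinate and block $n$ move. They have the form
\[
U_0:\ \big(\rho;\ 0,\ y_0(t),\ \Gamma(t)\big),\qquad
U_1:\ \big(b(t);\ z(t),\ y_1(t),\ \Gamma(t+\tau(t))\big),\qquad b^2+z^2=\rho^2 .
\]
The other coordinates of $U_0$ and $U_1$ are constant and agree, as do the frozen coordinates of $\xi_0$ and $\xi_1$. Thus
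\[
R_i=\bar R+\tfrac12\big(y_i^2-n^{-2}\big)
\]
for a constant $\bar R$, and $\phi_i:=\phi(R_i)$ is a function of $y_i$ alone.

A cycle starts at a time $t_0$ at which $y_0=y_1=1/n$, $\tau=0$ and $z=\zeta\in(0,\eta/4)$. It lasts for a time $\zeta$. Fix a smooth map $(\chi_0,\chi_1)\colon[0,1]\to\RR^2$ that vanishes near $0$ and $1$ and runs once around the boundary of $[-1,0]\times[0,1]$. Its orientation is chosen below. For a small constant $\vartheta>0$, independent of $n$, set
\[
y_i(t)=\frac1n+\vartheta\zeta\,\chi_i\Big(\frac{t-t_0}{\zeta}\Big),\qquad \Delta=\phi_1y_1-\phi_0y_0 .
\]
With constants independent of $\vartheta$,
\[
|\dot y_i|+|\dot\phi_i|+|\dot\Delta|\le C\vartheta,\qquad|\ddot y_i|\le C\vartheta/\zeta,\qquad|\Delta|\le C\vartheta\zeta .
\]
The frozen coordinates of the two curves agree, so
\begin{align*}
\scal{\dot u_0}{\xi_1-\xi_0}&=\dot y_0\Delta+\phi_1W(\tau),\\
\scal{\dot u_1}{\xi_0-\xi_1}&=\phi_0\rho\,\dot b-\dot y_1\Delta-\phi_0(1+\dot\tau)W(\tau).
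\end{align*}
We make both expressions vanish by defining first $\tau\in[-\eta,\eta]$, and then $b$, through
\begin{equation}\label{cycle}
W(\tau)=-\frac{\dot y_0\Delta}{\phi_1},\qquad
\rho\,\dot b=\Delta\Big(\frac{\dot y_1}{\phi_0}-\frac{\dot y_0}{\phi_1}\Big)+\dot\tau\,W(\tau).
\end{equation}
The right-hand side of the first equation is $O(\vartheta^2\zeta)$, and its derivative is $O(\vartheta^2)$. Since $W'\ge\frac12$ on $[-\eta,\eta]$, there is a unique solution for small $\vartheta$. It satisfies $|\tau|\le C\vartheta^2\zeta$ and $|\dot\tau|\le C\vartheta^2$, and it vanishes at both ends of the cycle. The second equation then gives $|\dot b|\le C\vartheta^2\zeta$, so $z^2=\rho^2-b^2$ stays within $C\vartheta^2\zeta^2$ of $\zeta^2$. For small $\vartheta$ we conclude that $\zeta/2\le z\le2\zeta$ and
\begin{equation}\label{speeds}
|\dot z|+|\dot y_i|+|\dot\phi_i|\le C\vartheta,\qquad|\dot b|\le C\vartheta\eta,\qquad|\tau|\le\eta/8,\qquad|\dot\tau|\le1/2 .
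\end{equation}

We now integrate \eqref{cycle} over the cycle. The term $\dot\tau W(\tau)$ integrates to zero. Since $dR_i=y_i\,dy_i$,
\[
\Delta\Big(\frac{dy_1}{\phi_0}-\frac{dy_0}{\phi_1}\Big)=\frac{\phi_0}{\phi_1}\,dR_0+\frac{\phi_1}{\phi_0}\,dR_1-d(y_0y_1).
\]
The point $(R_0,R_1)$ runs around a rectangle $[\bar R-d_0,\bar R]\times[\bar R,\bar R+d_1]$. Its sides satisfy $d_0,d_1\ge\vartheta\zeta/(2n)$, because $\vartheta\zeta\le1/n$. By Green's formula,
\[
\rho\,\big(b(t_0+\zeta)-b(t_0)\big)=\pm\iint\phi(R_0)\phi(R_1)\big(k(R_1)-k(R_0)\big)\,dR_0\,dR_1,
\]
with the sign given by the orientation. On this rectangle $R_1\ge R_0$. By \eqref{unif}, the integrand has constant sign and absolute value at least $c(R_1-R_0)$. We choose the orientation for which $b$ decreases. Then $z^2$ increases by at least $c(\vartheta\zeta/n)^3$, and so
\begin{equation}\label{gain}
\log z(t_0+\zeta)-\log z(t_0)\ge c\,\vartheta^3n^{-3}\,\zeta .
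\end{equation}

\medskip\noindent\textbf{Step 4: a full stage and the transfer to the next block.}
Suppose that the stage starts with
\begin{equation}\label{input}
\exp(-1.15^n)\le z(0)<\eta/4 .
\end{equation}
We repeat cycles until one ends with $z\ge\eta/4$. This takes finitely many cycles, since each multiplies $z$ by a factor bounded away from $1$. Let $T_1$ be the time at which the last one ends. We have $0<z\le\eta/2$ on $[0,T_1]$, and summing \eqref{gain} gives $T_1\le C\vartheta^{-3}n^3\,1.15^n$. Since $1.15<\sqrt{4/3}$, we get $T_1\le\Lambda/2$ if $n_0$ is large in terms of $\vartheta$.

The stage ends with an interval $[T_1,T_2]$, $T_2=T_1+\eta$, on which $y_0=y_1=1/n$, $\tau=0$ and $z$ is constant. Only the $v$-coordinates move on this interval. At time $T_2$, the $y$-coordinates of $\xi_0$ and $\xi_1$ in block $n$ both equal $\phi(\bar R)/n$. We freeze them at this value for all later times.

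If $n>n_0$, we next perform a \emph{transfer}. The curve $\xi_0$ stays at rest. The $z$-coordinates of $u_1$ in blocks $n$ and $n/2$ follow the quarter circle
\[
z(T_2)(\cos\sigma,\sin\sigma),\qquad0\le\sigma\le\pi/2 .
\]
The norm of $u_1$ is constant, and no other coordinate changes. Stage $n/2$ then starts with $z(0)\in[\eta_n/4,\eta_n/2]$. By Lemma \ref{L:screw}, this value satisfies \eqref{input} with $n/2$ in place of $n$, when $n_0$ is large. The value $\zeta_*$ satisfies \eqref{input} for $n=n_1$. All the stages are therefore well defined, and their concatenation is a pair of Lipschitz curves.

\medskip\noindent\textbf{Step 5: admissibility.}
Write $\Pi=\scal{\dot u_i(t)}{\xi_j(s)-\xi_i(t)}$, where $s\ge t$.

Suppose first that $t$ belongs to a transfer. Then $\dot u_0=0$, and $\dot u_1$ is a positive multiple of $(-\sin\sigma,\cos\sigma)$ in the plane of the two $z$-coordinates. In this plane, $\xi_1(t)$ projects to a multiple of $(\cos\sigma,\sin\sigma)$. Each $\xi_j(s)$ projects to a non-negative multiple of $(\cos\sigma',\sin\sigma')$ for some $\sigma'\in[\sigma,\pi/2]$. Hence $\Pi\ge0$.

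Now let $t$ belong to stage $n$. The frozen coordinates do not contribute to $\Pi$, because they are the same in $\xi_j(s)$ and $\xi_i(t)$. Among the other coordinates, $\dot u_i(t)$ vanishes outside the first one and block $n$. Put $\sigma_0(t)=t$ and $\sigma_1(t)=t+\tau(t)$ during the stage, and $\sigma_0=\sigma_1=T_2$ afterwards. For all $s\ge t$, the $v$-part of $\xi_j(s)$ in block $n$ is $\phi_j(s)\Gamma(\sigma_j(s))$, where $\phi_j(s)=1/\lambda(\|\xi_j(s)\|)\ge c$. Since $\dot\Gamma\perp\Gamma$, the contribution of $v$ to $\Pi$ is
\begin{equation}\label{vpart}
\phi_j(s)\,\dot\sigma_i(t)\,W\big(\sigma_j(s)-\sigma_i(t)\big).
\end{equation}
There are three cases.

\emph{(a) $t\le T_1$ and $s\le t+\eta/2$.} Then $s$ belongs to the same stage, and $|\sigma_j(s)-\sigma_i(t)|\le\eta$. At $s=t$ we have $\Pi=0$, by \eqref{cycle}. By \eqref{speeds} and Lemma \ref{L:screw},
\begin{align*}
\partial_s\Pi&=\big\langle\dot U_i(t),\ \phi_j(s)\dot U_j(s)+\dot\phi_j(s)U_j(s)\big\rangle\\
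&\ge\phi_j(s)\,\dot\sigma_i(t)\,\dot\sigma_j(s)\,W'\big(\sigma_j(s)-\sigma_i(t)\big)-C\vartheta\ \ge\ c-C\vartheta .
\end{align*}

\emph{(b) $t\le T_1$ and $s\ge t+\eta/2$, possibly after the stage.} Then $\sigma_j(s)-\sigma_i(t)\in[\eta/4,\Lambda]$, so \eqref{vpart} is at least $c\eta$. From the start of the stage onwards, the $z$-coordinate of both curves in block $n$ is $O(\eta)$. Their $y$-coordinate in that block is $\phi(\bar R)/n+O(\eta)$, also in later stages, because it is then frozen. By \eqref{speeds}, these two coordinates contribute at most $C\vartheta\eta$ in absolute value. The same bound holds for the first coordinate, since $|\dot b|\le C\vartheta\eta$. Thus $\Pi\ge(c-C\vartheta)\eta$.

\emph{(c) $T_1<t\le T_2$.} Then $\Pi$ equals \eqref{vpart}, and $0\le\sigma_j(s)-\sigma_i(t)\le\eta$. So $\Pi\ge0$.

The constants in (a) and (b) do not depend on $\vartheta$, $n$ or $n_0$. We fix $\vartheta$ small enough for these cases and for Step 3, and then fix $n_0$. The pair is admissible.

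\medskip\noindent\textbf{Step 6: conclusion.}
The initial points are at distance at most $C\exp(-1.15^{n_1})$. Since $n_1>p/12$ and $1.15^{1/12}>1.01$, this is at most $\exp(-1.01^p)$ for large $p$. At the final time, the $z$-coordinates of the two curves in block $n_0$ differ by at least $c\,\eta_{n_0}=:3\delta$, which does not depend on $p$. Lemma \ref{L:realize} now provides the loss and the two trajectories.
\end{proof}

\subsection{Proof of Theorem \ref{T:quadric}}\label{P:quadric}

Subscripts denote derivatives along constant vectors. Let $G$ be smooth and positive, and let $g=\nabla^2F/G$. We first show that straight lines are geodesics of $g$, up to parameterization, if and only if
\begin{equation}\label{cubic}
GF_{vvv}+3G_vF_{vv}=0\qquad\text{on $\Omega$, for all }v\in\RR^p .
\end{equation}
Let $\Xi$ be the symmetric trilinear form associated with the left-hand side, so that
\[
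\Xi(v,v,w)=GF_{vvw}+G_wF_{vv}+2G_vF_{vw}.
\]
At a point where $F_{vw}=0$, the Levi-Civita connection of $g$ satisfies
\[
2g(\nabla_vv,w)=2\partial_v\,g(v,w)-\partial_w\,g(v,v)=G^{-2}\,\Xi(v,v,w).
\]
So lines are geodesics if and only if, at each point, the function $v\mapsto\Xi(v,v,v)$ has zero differential on the ellipsoid $\{F_{vv}=1\}$. This function is odd and the ellipsoid is connected. The condition is therefore equivalent to \eqref{cubic}.

\medskip\noindent\textbf{Necessity.}
Let $g$ be locally nonexpanding. Consider a hyperplane $H=\{\scal{a}{\bb}=y\}$ and the loss $(\scal{a}{\bb}-y)^2$. A solution starting near a point of $H\cap\Omega$ moves so that $\nabla F(\bb)$ stays on the line $\nabla F(\bb_0)+\RR a$, and it converges to $H$. Locally, the limit map is thus a smooth retraction onto $H$. Its differential at a point of $H$ is the projection along $[\nabla^2F]^{-1}a$.

A projection of norm one is orthogonal, so $g^{-1}a$ is parallel to $[\nabla^2F]^{-1}a$. This holds for every $a$ at every point, and hence $g=\nabla^2F/G$ for a smooth positive function $G$. Next, the retraction maps a short geodesic with endpoints in $H$ to a curve in $H$ that has the same endpoints and is not longer. By uniqueness of short geodesics, the geodesic lies in $H$. All hyperplanes are therefore totally geodesic. So lines are geodesics, and \eqref{cubic} holds.

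From $\Xi=0$ we obtain
\[
0=\partial_w\Xi(v,v,v)-\partial_v\Xi(v,v,w)=2\,(G_{vw}F_{vv}-G_{vv}F_{vw}).
\]
Thus $(\nabla^2G)v$ is parallel to $(\nabla^2F)v$ for all $v$, and $\nabla^2G=\mu\nabla^2F$ for a smooth function $\mu$. Symmetry of third derivatives gives $\mu_wF_{vv}=\mu_vF_{vw}$. Given $w$, choosing $v\ne0$ with $F_{vw}=0$ shows that $\mu_w=0$. Hence $\mu$ is constant, and $G=\mu F+P$ with $P$ affine. For any $G$ of this form,
\begin{equation}\label{third}
\big(\tfrac\mu2F^2+PF\big)_{vvv}=GF_{vvv}+3G_vF_{vv}.
\end{equation}
By \eqref{cubic}, $\frac\mu2F^2+PF$ is a polynomial of degree at most two.

\medskip\noindent\textbf{Sufficiency.}
Let $G=\mu F+P$. This function is not identically zero, since $F$ is not affine. By \eqref{third} it satisfies \eqref{cubic}, so $G^3F_{vv}$ is constant along every line of direction $v$. As $\Omega$ is convex, $G$ never vanishes, and we may assume that $G>0$. Lines are then geodesics of $g=\nabla^2F/G$.

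Let $V$ be a strongly convex neighborhood for $g$, and take two solutions that stay in $V$ and converge in $V$. Their limits are minimizers. Parameterize them by a common loss level, as in Appendix \ref{P:upper}, to obtain curves $x(t)$ and $y(t)$. By \eqref{level},
\[
g_x(\dot x,y-x)\ge0,\qquad g_y(\dot y,x-y)\ge0 .
\]
The minimizing geodesic from $x$ to $y$ is the segment between them. The first variation formula therefore gives $\frac{d}{dt}d_g(x,y)\le0$ almost everywhere on $\{x\neq y\}$. Hence $d_g(\bb_\infty,\tb_\infty)\le d_g(\bb_0,\tb_0)$.\qed

\end{document}
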